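# A Second-Moment Proof of the Guarantees for Maximizing Sums of Concave over Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv, Wang, Xu and Yang (2026) maximize Sums of Concave over Modular functions (SCMs) under cardinality, partition matroid and knapsack constraints, using Accelerated Approximate Projected Gradient Ascent (AAPGA) and randomized rounding. We give a short, self-contained proof of their main theorem, with its stated approximation ratios and query complexities. The rounding analysis consists of a variance bound and one application of the Cauchy–Schwarz inequality. It needs no multilinear extension, Chernoff bound or union bound, and it gives a stronger ratio that does not depend on the number of summands. The original proof takes for granted that the fractional solution exhausts the budget. We enforce this without further queries, and show that the theorem can fail otherwise.

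## 1 INTRODUCTION

An SCM has a natural concave extension, so it can be maximized by solving a concave program and rounding the solution. The main task of the analysis is to bound the loss from rounding.

Existing analyses of this approach pass through the multilinear extension. They first show that pipage rounding (Ageev & Sviridenko, 2004; Calinescu et al., 2011), or a variant, is no worse than independent rounding. They then analyze independent rounding in one of two ways. Bai et al. (2018) and Lv et al. (2026) use concentration: for SCMs, a Chernoff bound for each summand and a union bound over the summands. Barman et al. (2021) and Fahrbach et al. (2026) treat concave coverage, where all weights are 0 or 1, and obtain tight ratios by comparison with Poisson variables. Table 1 lists the ingredients.

**Table 1:** Ingredients of the rounding analyses.

| Work | Weights | Property of the rounding | Estimate of the loss |
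|---|---|---|---|
| Bai et al. (2018); Lv et al. (2026) | nonnegative | preserves the multilinear extension | Chernoff and union bounds |
| Barman et al. (2021); Fahrbach et al. (2026) | 0 or 1 | preserves the multilinear extension | convex order, Poisson variables |
| **This paper** | nonnegative | covariances are at most 0 | Cauchy–Schwarz |

In this work, we analyze the rounded vector directly, one summand at a time. Divide the argument of a summand by its mean to obtain a random variable $Z$. The summand retains at least the fraction $a=\mathbb E\min\{Z,1\}$ of its value, and

$$(1-a)^2\le \operatorname{Var}(Z)\Pr[Z>1]\le \operatorname{Var}(Z)\,a .$$

This inequality gives the ratios in Theorem 2 of Lv et al. for all three constraints and all parameter values. In particular, it gives the exponent stated in that theorem, which is twice the exponent supplied by their Lemma 1.

The tools are classical. Negative correlation of pairwise rounding goes back to Srinivasan (2001); see also Gandhi et al. (2006) and Chekuri et al. (2010). Bounding a truncated mean by two moments is the problem of Scarf (1958), which Gallego & Moon (1993) treated by Cauchy–Schwarz. The reverse Jensen inequality of Wunder et al. (2021) also combines a chord bound with Hölder's inequality. It discards the upper tail, whereas we keep that tail and bound its probability by $a$ itself.

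For AAPGA we use the potential of Beck & Teboulle (2009), with one comparison point per iteration as in Tseng (2008). The projection error then costs a single Lipschitz estimate. Inexact accelerated methods are treated in general by Schmidt et al. (2011). Our contribution is the direct route to the theorem, and none of the cited results is assumed in the proofs.

## 2 BACKGROUND AND PROBLEM SETUP

Let $\mathcal N=\{1,\dots,n\}$, and let $V$ be a finite nonempty index set.

**Definition 1 (SCM).** For $i\in V$, let $m_i\in\mathbb R^n_{\ge0}$ be nonzero, and let $\phi_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be concave and nondecreasing with $\phi_i(0)=0$. The SCM $f$ and its concave extension $F$ are

$$f(A)=F(\mathbf 1_A),\qquad F(\mathbf x)=\sum_{i\in V}\phi_i(m_i\cdot\mathbf x).$$

We treat the three constraints together. Each item has a cost $c_j>0$, and $\mathcal N$ is partitioned into blocks $G$ with budgets $b_G$. A set is feasible if its indicator vector lies in

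$$\mathcal P=\Big\{\mathbf x\in[0,1]^n:\ \sum_{j\in G}c_jx_j\le b_G\ \text{ for every block } G\Big\}.$$

A partition matroid has unit costs and integer budgets, and a cardinality constraint is its one-block case. A knapsack has one block, arbitrary costs and budget $B$.

As usual, we assume that every singleton is feasible and that no budget exceeds the cost of its block. The total budget $b=\sum_G b_G$ is then the rank $k$ for a matroid, and $B$ for a knapsack. We write $\mathrm{OPT}$ for the largest value of a feasible set. The guarantees depend on the parameter

$$\Delta=\frac{b}{\max_j c_j}\cdot\min_{i\in V}\frac{\min m_i}{\max m_i},\tag{1}$$

where $\min m_i$ and $\max m_i$ are the smallest and largest entries of $m_i$.

An evaluation of $F$ costs $T_1$, and a gradient computed by backpropagation costs $T_2$. The latter includes a forward evaluation, so $T_1\le T_2$. The query complexity is the total cost of these two operations.

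## 3 OPTIMIZATION FOR SCM MAXIMIZATION

**Continuous Relaxation.** Let $\mathbf x^*$ maximize $F$ on $\mathcal P$, and put $F^*=F(\mathbf x^*)\ge\mathrm{OPT}$. We may assume $F^*>0$.

We work under the hypothesis of the convergence analysis of Lv et al., on which their main theorem rests: $F$ is defined and concave on $\mathbb R^n$, and its gradient is $L$-Lipschitz. Define

$$Q_\lambda(\mathbf x,\mathbf y)=F(\mathbf y)+\langle\nabla F(\mathbf y),\mathbf x-\mathbf y\rangle-\tfrac\lambda2\|\mathbf x-\mathbf y\|^2 .$$

Integrating the gradient along a segment gives

$$F(\mathbf x)\ge Q_\lambda(\mathbf x,\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y\text{ and all }\lambda\ge L.\tag{2}$$

**Accelerated Approximate Projected Gradient Ascent.** Algorithm 1 is the method of Lv et al. Here $\Pi_{\mathcal P}$ is the Euclidean projection. It may be approximated by any routine, and this requires no queries.

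---

**Algorithm 1** AAPGA, with parameters $T$, $L_0>0$, $\beta>1$ and $\delta\ge0$

Set $\mathbf x^{(0)}=\mathbf y^{(1)}=\mathbf 0$ and $\alpha_1=1$. For $t=1,\dots,T$:

1. For $\lambda=L_{t-1},\beta L_{t-1},\beta^2L_{t-1},\dots$, compute a point $\mathbf x\in\mathcal P$ within distance $\delta$ of $\Pi_{\mathcal P}\big(\mathbf y^{(t)}+\nabla F(\mathbf y^{(t)})/\lambda\big)$. Stop as soon as $F(\mathbf x)\ge Q_\lambda(\mathbf x,\mathbf y^{(t)})$, and set $L_t=\lambda$ and $\mathbf x^{(t)}=\mathbf x$.
2. Set $\alpha_{t+1}=\frac12\big(1+\sqrt{1+4\alpha_t^2}\big)$ and $\mathbf y^{(t+1)}=\mathbf x^{(t)}+\frac{\alpha_t-1}{\alpha_{t+1}}\big(\mathbf x^{(t)}-\mathbf x^{(t-1)}\big)$.

Return $\mathbf x^{(T)}$.

---

Put $\Lambda=\max\{L_0,\beta L\}$. By (2), every trial with $\lambda\ge L$ succeeds. Hence $L_0\le L_1\le\dots\le L_T\le\Lambda$, and at most $\log_\beta(\Lambda/L_0)$ trials fail during the whole run.

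**Theorem 1.** *With $K=\sqrt n\,(F^*+6\Lambda)$, the output of Algorithm 1 satisfies*

$$F^*-F(\mathbf x^{(T)})\le\frac{2\Lambda n}{T^2}+\frac{\Lambda}{L_0}KT\delta .$$

The proof is in Appendix A. As in Lv et al., the constants in $O(\cdot)$ may depend on $L$, $L_0$, $\beta$ and $1/F^*$. The next proof makes this dependence explicit.

**Corollary 1.** *Let $0<\varepsilon<1$ and $\delta\le C/T^3$ for a constant $C$. Then $T=O(n^{1/2}\varepsilon^{-1/2})$ iterations give $F(\mathbf x^{(T)})\ge(1-\varepsilon)F^*$, with query complexity $O\big(n^{1/2}\varepsilon^{-1/2}(T_1+T_2)\big)$.*

*Proof.* The bound in Theorem 1 is at most $\kappa nF^*/T^2$, where

$$\kappa=\frac{2\Lambda}{F^*}+\frac{C\Lambda}{L_0}\Big(1+\frac{6\Lambda}{F^*}\Big).$$

So any $T\ge\sqrt{\kappa n/\varepsilon}$ suffices. The run uses $T$ gradients and at most $2T+\log_\beta(\Lambda/L_0)$ evaluations. □

**Randomized Rounding.** Steps 2 and 3 of Algorithm 2 are randomized pipage rounding in the matroid cases, and the rounding of Lv et al. in the knapsack case. Their proof takes the input to lie on the face of $\mathcal P$ where the budgets are tight. Step 1 ensures this, and does nothing if it already holds. Appendix D shows that the step cannot be omitted.

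---

**Algorithm 2** Rounding a point $\mathbf x\in\mathcal P$

1. *Filling.* Raise each coordinate in turn as far as $\mathcal P$ allows.
2. *Pairwise moves.* While some block contains two fractional coordinates $j\ne l$, put $\mathbf v=\mathbf e_j/c_j-\mathbf e_l/c_l$. Let $\theta_-<0<\theta_+$ be the endpoints of the interval $\{\theta:\mathbf x+\theta\mathbf v\in[0,1]^n\}$. Draw $\theta\in\{\theta_-,\theta_+\}$ with mean zero, and replace $\mathbf x$ by $\mathbf x+\theta\mathbf v$.
3. *Output.* Call the final vector $\mathbf X$, and let $S=\{j:X_j=1\}$. For a matroid, return $S$. For a knapsack, return the better of $S$ and the best singleton.

---

After Step 1 every budget is tight. Each move keeps the budgets tight and makes another coordinate integral. Thus Step 2 ends after at most $n$ moves, with at most one fractional coordinate in each block.

Define

$$\gamma(\Delta)=\max_{\eta\in[0,1]}\min\{1-\eta,\ \eta^2\Delta\}.$$

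**Lemma 1.** *For every SCM, smooth or not, and every input $\mathbf x\in\mathcal P$, we have $\mathbb E F(\mathbf X)\ge\gamma(\Delta)F(\mathbf x)$.*

We prove Lemma 1 in Appendix B and deduce the main theorem in Appendix C.

**Theorem 2** (cf. Lv et al., 2026, Theorem 2). *Run Algorithm 1 as in Corollary 1, and round its output by Algorithm 2. The resulting set $A$ is feasible. Under a cardinality or partition matroid constraint,*

$$\mathbb E f(A)\ \ge\ (1-\varepsilon)\,\gamma(\Delta)\,\mathrm{OPT}\ \ge\ \max_{\eta\in[0,1]}(1-\varepsilon)(1-\eta)\big[1-|V|e^{-\eta^2\Delta}\big]\,\mathrm{OPT},\tag{3}$$

*and the query complexity is $O\big(n^{1/2}\varepsilon^{-1/2}(T_1+T_2)\big)$. Under a knapsack constraint, both lower bounds hold with an additional factor $\frac12$, and the query complexity is $O\big(nT_1+n^{1/2}\varepsilon^{-1/2}T_2\big)$.*

By (1), the last expression in (3) is exactly the bound stated by Lv et al. For $\Delta\ge1$, taking $\eta=\Delta^{-1/2}$ gives $\gamma(\Delta)\ge1-\Delta^{-1/2}$. For example, when $\Delta=100$ and $|V|=10$, the factor multiplying $(1-\varepsilon)\mathrm{OPT}$ rises from about $0.74$ to more than $0.9$.

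## APPENDIX A: PROOF OF THEOREM 1

**One iteration.** Fix $t$ and $\mathbf u\in\mathcal P$. Write $\mathbf x=\mathbf x^{(t)}$, $\mathbf y=\mathbf y^{(t)}$, $\mathbf w=\mathbf y+\nabla F(\mathbf y)/L_t$ and $\mathbf p=\Pi_{\mathcal P}(\mathbf w)$. Define

$$H(\mathbf q)=Q_{L_t}(\mathbf q,\mathbf y)-\tfrac{L_t}2\|\mathbf q-\mathbf u\|^2=\text{const}-\tfrac{L_t}2\big(\|\mathbf q-\mathbf w\|^2+\|\mathbf q-\mathbf u\|^2\big).$$

Projection onto a convex set satisfies $\|\mathbf u-\mathbf w\|^2\ge\|\mathbf p-\mathbf w\|^2+\|\mathbf p-\mathbf u\|^2$, so $H(\mathbf u)\le H(\mathbf p)$.

The function $H$ is $K$-Lipschitz on $\mathcal P$. Indeed, monotonicity and (2) give $0\le\partial_jF(\mathbf 0)\le F(\mathbf e_j)+L/2\le F^*+\Lambda$. Since $\mathbf y\in[-1,2]^n$, every $\mathbf q\in\mathcal P$ therefore satisfies

$$\|\nabla H(\mathbf q)\|\le\|\nabla F(\mathbf 0)\|+\Lambda\big(\|\mathbf y\|+\|\mathbf q-\mathbf y\|+\|\mathbf q-\mathbf u\|\big)\le K .$$

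Using concavity first and the stopping test last, we obtain

$$F(\mathbf u)-\tfrac{L_t}2\|\mathbf u-\mathbf y\|^2\le H(\mathbf u)\le H(\mathbf p)\le H(\mathbf x)+K\delta\le F(\mathbf x)-\tfrac{L_t}2\|\mathbf u-\mathbf x\|^2+K\delta.\tag{4}$$

**Telescoping.** Put $g_t=F^*-F(\mathbf x^{(t)})\ge0$ and $\mathbf z^{(t)}=\alpha_t\mathbf x^{(t)}-(\alpha_t-1)\mathbf x^{(t-1)}$, with $\alpha_0=0$ and $\mathbf z^{(0)}=\mathbf 0$. The momentum rule gives $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ and $\alpha_t\ge\alpha_{t-1}+\frac12$.

Choose $\mathbf u=\alpha_t^{-1}\mathbf x^*+(1-\alpha_t^{-1})\mathbf x^{(t-1)}\in\mathcal P$. By concavity and the definition of $\mathbf y^{(t)}$,

$$F(\mathbf u)\ge F^*-(1-\alpha_t^{-1})g_{t-1},\qquad \alpha_t(\mathbf u-\mathbf y)=\mathbf x^*-\mathbf z^{(t-1)},\qquad\alpha_t(\mathbf u-\mathbf x)=\mathbf x^*-\mathbf z^{(t)} .$$

Substitute these into (4) and multiply by $\alpha_t^2/L_t$. Since $L_0\le L_{t-1}\le L_t$ and $\alpha_t\le\alpha_T$,

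$$\frac{\alpha_t^2g_t}{L_t}+\frac12\|\mathbf x^*-\mathbf z^{(t)}\|^2\le\frac{\alpha_{t-1}^2g_{t-1}}{L_{t-1}}+\frac12\|\mathbf x^*-\mathbf z^{(t-1)}\|^2+\frac{\alpha_T^2K\delta}{L_0}.$$

Summing over $t=1,\dots,T$ gives $\alpha_T^2g_T/L_T\le n/2+T\alpha_T^2K\delta/L_0$. The theorem follows from $L_T\le\Lambda$ and $\alpha_T\ge T/2$. □

## APPENDIX B: PROOF OF LEMMA 1

Since $\gamma(0)=0$, we may assume $\Delta>0$. Filling does not decrease $F$, so we may also assume that $\mathbf x$ is already filled. Then $\sum_jx_j\ge b/\max_jc_j$.

**Variance.** Conditionally on the past, a move preserves the mean of each coordinate. For $r\ne s$, it changes the mean of the product of coordinates $r$ and $s$ by $v_rv_s\,\mathbb E\theta^2$. This is at most $0$, because the two nonzero entries of $\mathbf v$ have opposite signs. Hence $\mathbb E\mathbf X=\mathbf x$ and $\operatorname{Cov}(X_r,X_s)\le0$. Also $\operatorname{Var}X_j\le\mathbb EX_j^2\le x_j$.

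Fix $i\in V$ and put $\mu=m_i\cdot\mathbf x$. By (1), we have $\mu\ge(\min m_i)\sum_jx_j\ge\Delta\max m_i>0$. The variable $Z=m_i\cdot\mathbf X/\mu$ is nonnegative, has mean $1$, and satisfies

$$\operatorname{Var}Z\le\frac1{\mu^2}\sum_jm_{ij}^2x_j\le\frac{\max m_i}{\mu}\le\frac1\Delta .$$

**Cauchy–Schwarz.** Put $a=\mathbb E\min\{Z,1\}$, so that $\Pr[Z>1]\le a$. Then

$$(1-a)^2=\big(\mathbb E[(Z-1)\mathbf 1_{Z>1}]\big)^2\le\operatorname{Var}(Z)\Pr[Z>1]\le a/\Delta .$$

For each $\eta\in[0,1]$, either $a\ge1-\eta$, or $1-a>\eta$ and hence $a\ge\eta^2\Delta$. Thus $a\ge\gamma(\Delta)$.

Finally, $\phi_i(\mu Z)\ge\phi_i(\mu)\min\{Z,1\}$. This follows from concavity and $\phi_i(0)=0$ when $Z\le1$, and from monotonicity when $Z>1$. Therefore $\mathbb E\phi_i(m_i\cdot\mathbf X)\ge\gamma(\Delta)\,\phi_i(m_i\cdot\mathbf x)$. Summing over $i$ proves the lemma. □

## APPENDIX C: PROOF OF THEOREM 2

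Corollary 1 and Lemma 1 give $\mathbb EF(\mathbf X)\ge(1-\varepsilon)\gamma(\Delta)\,\mathrm{OPT}$. The output is feasible, because $\mathbf 1_S\le\mathbf X\in\mathcal P$ and all singletons are feasible.

For a cardinality or partition matroid constraint, the coordinates of each block sum to an integer, and at most one is fractional. So none is fractional, and $f(A)=F(\mathbf X)$.

For a knapsack, $\mathbf X\le\mathbf 1_S+\mathbf e_j$ for some $j$. Each $\phi_i$ is subadditive, being concave with $\phi_i(0)=0$. Hence

$$F(\mathbf X)\le f(S)+f(\{j\})\le2f(A).$$

This proves the first inequality in (3) and its knapsack version. The second follows from $|V|\ge1$ and $1-e^{-s}\le\min\{1,s\}$, which give

$$(1-\eta)\big[1-|V|e^{-\eta^2\Delta}\big]\le(1-\eta)\min\{1,\eta^2\Delta\}\le\min\{1-\eta,\eta^2\Delta\}\le\gamma(\Delta).$$

Filling and the pairwise moves make no queries, so Corollary 1 gives the complexity in the matroid cases. A knapsack requires $n+1$ further evaluations in Step 3. Since $T_1\le T_2$, its total is $O\big(nT_1+n^{1/2}\varepsilon^{-1/2}T_2\big)$. □

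## APPENDIX D: NECESSITY OF THE FILLING STEP

This example is not part of the proof. It shows that the stated bounds can fail if the output of AAPGA is rounded without filling.

Let $n\ge9$ be divisible by $3$. Take one block, unit costs and budget $n/3$, which is an instance of all three constraints. Split the items into three equal groups. For $i=1,2,3$, let $m_i$ equal $100$ on group $i$ and $1$ elsewhere, and let

$$\phi_i(s)=\frac{1-\max\{0,\,1-s/34\}^2}{6n}.$$

Then $F$ is concave on $\mathbb R^n$ with a Lipschitz gradient. One item from each group attains $\mathrm{OPT}=F^*=1/(2n)$.

Run Algorithm 1 with $L_0=1$ and exact projections. Since $\nabla F(\mathbf 0)=\mathbf 1/n$, the first trial point is $\mathbf 1/n$. There $m_i\cdot\mathbf x=34$ for every $i$, so the point is accepted: $F(\mathbf 1/n)=1/(2n)=Q_1(\mathbf 1/n,\mathbf 0)$. The gradient vanishes at this point and $\alpha_1=1$, so $\mathbf x^{(T)}=\mathbf 1/n$ for every $T\ge1$.

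These coordinates sum to $1$. Without filling, the output is therefore a singleton, of value

$$\tfrac13\Big(1+2\big(1-(33/34)^2\big)\Big)\mathrm{OPT}<0.38\,\mathrm{OPT}.$$

However, $\Delta=n/300$, so as $n\to\infty$ the stated ratios tend to $1-\varepsilon$ and $(1-\varepsilon)/2$. Both limits exceed $0.38$ when $\varepsilon\le1/5$.
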